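# Curved neural networks with bounded effective temperature and moderate local fields can be learned in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Curved neural networks generate interactions of every order from a pairwise energy and one curvature parameter, which puts them beyond existing polynomial-time guarantees for learning graphical models. We prove that they can be learned efficiently. Suppose that the curvature lies in $[-1,1]$, that the effective temperature stays within a constant factor of the nominal one, and that the couplings and typical local fields are $O(\log N)$. Then a polynomial-time algorithm, which is not told the curvature, recovers the probabilities of all $2^N$ states within a factor $e^{\pm\epsilon}$. No mixing assumption is needed. The proof combines a learning rule that has no spurious fixed points with a rigidity theorem, by which agreement on one Hamming ball of constant radius forces agreement everywhere. We also allow an unknown, increasing and slowly bending function of the energy. For large networks of bounded width in which a positive fraction of neurons have a strong coupling, $O(\log N)$ samples then recover the couplings, up to a common scale, to any fixed accuracy.

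## Introduction

Pairwise maximum entropy models are useful partly because they can be fitted. Their conditional distributions are logistic, so the pseudo-likelihood is concave [1]. Couplings of bounded width can be recovered at any temperature from logarithmically many samples [2–4], and polynomial-time results now reach the Sherrington–Kirkpatrick (SK) model [5,6].

Higher-order interactions are much more expensive. The known algorithms for interactions of order $t$ take time $N^{\Theta(t)}$ [4,7], and for general models this is tied to the hardness of learning sparse parities with noise [4]. Neural-network parametrisations can exploit further structure in practice [8], but require non-convex training.

Aguilera, Morales, Rosas and Shimazaki [9] proposed curved neural networks as a parsimonious alternative. Replacing Shannon's entropy by Rényi's gives interactions of all orders at the price of one extra parameter. They analysed the resulting phase transitions and memory retrieval, and left a theory of learning as an open direction. Such networks have since been fitted to recordings from the mouse brain [10]. Earlier, Humplik and Tkačik [11] fitted models with an unknown function of a pairwise energy. To our knowledge, neither class had a polynomial-time learning guarantee.

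There are two obstacles. First, every conditional distribution depends on every parameter, and the pseudo-likelihood loses its concavity. Second, a good fit to conditional probabilities on the data need not be a good fit to the distribution. Near an explosive transition, the weights of the phases depend on energies that the data never visit, and so on an extrapolation governed by the unknown curvature.

We overcome both obstacles for networks with bounded effective temperature and moderate local fields. The contributions are (i) a learning rule that converges from any initial point when the curvature is given, (ii) a rigidity theorem comparing networks of different curvatures, and (iii) a polynomial-time algorithm for unknown curvature. For bounded-width networks with many strong couplings, we add (iv) an algorithm with logarithmic sample size that does not need to know the entropy functional.

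## Results

### Learning a curved network

For $x\in\{-1,1\}^N$, absorb the inverse temperature into the energy and write

$$
Q(x)=-\beta E(x)=\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j,\qquad L(x)=1+\gamma Q(x).
$$

The curved network is

$$
p(x)\propto e^{f(x)},\qquad f=\gamma^{-1}\ln L ,
$$

with $f=Q$ when $\gamma=0$. Its local fields are $h_i(x)=\theta_i+\sum_{j\ne i}\theta_{ij}x_j$, where $\theta_{ji}=\theta_{ij}$. Its effective inverse temperature is $\beta/L(x)$ [9].

For $\lambda\ge1$ and $\Lambda\ge2$, we call the network **$(\lambda,\Lambda)$-regular** if:

- **(R1)** $|\gamma|\le1$, and $\Lambda^{-1}\le L(x)\le\Lambda$ for all $x$.
- **(R2)** $|\theta_{ij}|\le\lambda$ for all $i,j$, and $\max_i|h_i(x)|\le\lambda$ with $p$-probability at least $1/2$.

Condition (R1) adds a margin to the positivity assumed in the calculations of Ref. [9], where $\gamma$ is of order $1/N$. Condition (R2) holds whenever the *width* $\max_i(|\theta_i|+\sum_j|\theta_{ij}|)$ is at most $\lambda$, but is much weaker. We set $K=Ne^\lambda$. Regularity implies $\|\theta\|_1\le K^2$.

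**Theorem 1.** *For every $\Lambda$ there are constants $C,k$ and an algorithm with the following property. It receives $\lambda$, numbers $\epsilon,\delta\in(0,1)$, and independent samples from a $(\lambda,\Lambda)$-regular network with unknown $\gamma$ and $\theta$. It uses at most $(K/\epsilon\delta)^C$ samples and operations. With probability at least $1-\delta$ it returns $(\hat\gamma,\hat\theta)$ for which both statements below hold.*

*(a) We have $\hat L>0$ and $e^{-\epsilon}\le \hat p(x)/p(x)\le e^{\epsilon}$ for every state $x$.*

*(b) Suppose that at least $k$ neurons have a coupling of magnitude at least $\epsilon$, and that some four neurons, labelled $1,\dots,4$, satisfy*

$$
|\theta_{12}\theta_{34}+\theta_{13}\theta_{24}+\theta_{14}\theta_{23}|\ge\epsilon .
$$

*Then $|\hat\gamma-\gamma|\le\epsilon$ and $\|\hat\theta-\theta\|_2\le\epsilon$.*

Operations are real arithmetic and evaluations of elementary functions. The algorithm never computes a normalising constant or samples from a model. Exponential dependence on $\lambda$ is unavoidable, already for $\gamma=0$ [12].

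Some hypothesis is needed in (b). If $Q$ is linear, then $L^2$ is quadratic and $L^{1/\gamma}=(L^2)^{1/(2\gamma)}$, so one distribution has two curvatures.

The theorem applies to the disordered networks of Ref. [9].

**Corollary.** *Fix $\beta,\alpha>0$ and $\Lambda$, and let $\theta_i=0$. Take either $\theta_{ij}=\beta z_{ij}/\sqrt N$ with independent standard Gaussian $z_{ij}$, or $\theta_{ij}=\frac\beta N\sum_a\xi_i^a\xi_j^a$ with at most $\alpha N$ independent uniform binary patterns. With probability $1-o(1)$ over the couplings, if (R1) holds then (R2) holds with $\lambda=O(\sqrt{\log N})$. Under (R1), these networks are therefore learned in time polynomial in $N$, $1/\epsilon$ and $1/\delta$.*

### A learning rule without spurious fixed points

Put $D_i=1+\gamma(Q-x_ih_i)$. Neither $h_i$ nor $D_i$ depends on $x_i$, and setting $x_i=\pm1$ gives $L=D_i\pm\gamma h_i$. The conditional mean of neuron $i$ is therefore

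$$
m_i=\psi(t_i),\qquad t_i=\frac{h_i}{D_i},\qquad \psi(t)=\tanh\!\big(\gamma^{-1}\operatorname{artanh}(\gamma t)\big). \tag{1}
$$

We take $\psi=\tanh$ when $\gamma=0$, and $\psi(t)=\operatorname{sign}t$ when $|\gamma t|\ge1$.

Thus a curved neuron applies a fixed sigmoid to a ratio of two affine functions of $\theta$. Level sets of such ratios are hyperplanes, as in linear-fractional programming [13]. This makes a perceptron-type argument possible, in the spirit of Ref. [14].

Given a sample $x$ and current parameters $\theta$, define $v=\sum_iv_i$ by

$$
v_i=\begin{cases}\big(x_i-\psi(t_i)\big)\big(\nabla h_i-t_i\nabla D_i\big),& D_i\ge 1/(2\Lambda),\\[2pt] \nabla D_i,&\text{otherwise},\end{cases} \tag{2}
$$

with gradients taken in $\theta$. Where $L$ is positive at both values of $x_i$, the first line is a positive multiple of the pseudo-likelihood gradient for neuron $i$. The second line corrects parameters that give an inadmissible effective temperature.

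**Theorem 2.** *Let the data come from a $(\lambda,\Lambda)$-regular network $(\gamma,\theta^*)$, with $\gamma$ known. There is $C=C(\Lambda)$ such that, with $\mu=K^{-C}$,*

$$
\mathbb E\,[\,v\cdot(\theta^*-\theta)\,]\ \ge\ \mu\,\|\theta-\theta^*\|_2^2\qquad\text{whenever }\|\theta\|_1\le K^2. \tag{3}
$$

*Start anywhere in this $\ell_1$ ball. At step $s$, add $v/(\mu s)$ computed from a fresh sample, and project back onto the ball. Then $\mathbb E\|\theta^{(n)}-\theta^*\|_2^2\le K^{C'}/n$ for $n\ge2$, where $C'=C'(\Lambda)$.*

The proof is in Supplementary Note 1.

### Local agreement forces global agreement

When $\gamma$ is unknown, we can run rule (2) on a grid of curvatures. We must then choose among the results, and can afford only to test conditional probabilities. The next theorem shows that this suffices. Write $\mathcal B_r(x)$ for the Hamming ball of radius $r$, and $\operatorname{osc}$ for maximum minus minimum.

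**Theorem 3.** *For every $\Lambda$ there are $r$ and $C$ with the following property. Consider parameters $(\gamma,\theta)$ and $(\tilde\gamma,\tilde\theta)$ with $|\gamma|\le|\tilde\gamma|\le1$ and $\|\theta\|_1,\|\tilde\theta\|_1\le K^2$. Assume $\Lambda^{-1}\le L\le\Lambda$ everywhere. Suppose that on a single ball $\mathcal B_r(x)$,*

$$
(4\Lambda)^{-1}\le\tilde L\le4\Lambda,\qquad \operatorname{osc}(\tilde f-f)\le\tau^8,
$$

*where $0<\tau\le K^{-C}$. Then $\tilde L>0$ everywhere, and $\operatorname{osc}(\tilde f-f)\le K^C\tau$ on the whole cube.*

The radius does not depend on $N$. The proof (Supplementary Note 2) shows that local agreement can occur in only three ways: few neurons matter, or $\tilde\gamma\approx\gamma$, or $\tilde\gamma\approx2\gamma$. In each case the agreement extends.

The algorithm of Theorem 1 returns the candidate of largest $|\hat\gamma|$ among those that pass a test of conditional probabilities (Supplementary Note 3).

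### Logarithmic sample size without knowing the entropy

Now let $p(x)\propto e^{g(Q(x))}$ with $g$ unknown, as in Ref. [11]. The couplings are then defined only up to a common scale.

**Theorem 4.** *Let $N\ge2$ and $\alpha\in(0,1)$. Assume that:*

- *$Q$ has width at most $\lambda$;*
- *$\Lambda^{-1}\le g'\le\Lambda$ and $|g''|\le\kappa$ on $[\min Q,\max Q]$;*
- *at least $\alpha N$ neurons have a coupling of magnitude at least $\alpha$.*

*An algorithm that knows only $\lambda$ and $\Lambda$ uses $2n$ independent samples and $O(nN^2)$ operations to return $\hat\theta$. For any $\delta\in(0,1)$, with probability at least $1-\delta$ there is $\rho\in[1/(2\Lambda^2),2\Lambda^2]$ such that*

$$
\max_{i<j}|\hat\theta_{ij}-\rho\,\theta_{ij}|\le \frac{C}{\sqrt\delta}\left[\Big(\frac{\ln N}{n}\Big)^{1/4}+\kappa^{1/2}+N^{-1/4}\right],
$$

*where $C=C(\lambda,\Lambda,\alpha)$.*

For a curved network satisfying (R1) in the scaling of Ref. [9], $\kappa=O(1/N)$. Accuracy $\epsilon$ then needs $O(\epsilon^{-4}\ln N)$ samples for large $N$, the same order as Ref. [4] obtains for pairwise models.

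The factor $\ln N$ is necessary. Identifying a perfect matching requires order $N\ln N$ bits, and a sample supplies at most $N$.

The algorithm estimates a separate temperature for each sample while it learns the couplings (Supplementary Note 4). It combines single-sample temperature estimation [15], the alternating calibration of the Isotron [14], and the multiplicative updates of Ref. [4]. The energy need not concentrate, so the theorem allows coexisting phases with different effective temperatures.

## Discussion

Under (R1) and (R2), the higher-order interactions of a curved network do not prevent efficient learning, even when the curvature is unknown.

The ratio form (1) is special to the Rényi family. Suppose that $g$ is smooth with $g'>0$, and that each level set of the log-odds $g(a)-g(b)$ is a straight line in the $(a,b)$ plane. Then $\chi=g^{-1}$ satisfies $\chi(u+s)=A(s)\chi(u)+B(s)$. Hence $\chi'$ is exponential, and $g$ is affine or logarithmic.

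The results have limits. The exponent in Theorem 1 is large and depends on $\Lambda$, so the theorem settles a question of complexity without giving a practical sample size. Networks in which $L$ is cut off at zero are excluded. Theorem 4 is much more economical, but needs bounded width and many strong couplings, and its bound does not tend to zero at fixed $N$. Extending the theory to hidden neurons and to temporally dependent recordings remains open.

## Supplementary Note 1: Convergence of the learning rule

In Notes 1–3, $C$ and $c$ denote positive constants depending only on $\Lambda$, which may change between lines. Constant factors are absorbed into $K^C$.

Since $df/dQ=1/L$, any two states at which $L\in[\Lambda^{-1},\Lambda]$ satisfy

$$
\Lambda^{-1}|Q(x)-Q(y)|\le|f(x)-f(y)|\le\Lambda|Q(x)-Q(y)|. \tag{S1}
$$

### 1.1 Two facts about Hamming balls

**Lemma A.** *If $G$ is a polynomial of degree at most $r$ on the cube, then $\|G\|_\infty\le(2N+1)^r\max_{\mathcal B_r(x)}|G|$ for every $x$.*

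*Proof.* Expand $G$ in variables $z_i\in\{0,1\}$ that indicate flips from $x$. A coefficient of degree $j\le r$ is an alternating sum of $2^j$ values on the ball. Finally, $\sum_{j\le r}\binom Nj2^j\le(2N+1)^r$. ∎

**Lemma B.** *Let $p$ be regular and let $r$ depend only on $\Lambda$. For every function $F\ge0$ there is a state $x$ such that, throughout $\mathcal B_r(x)$, we have $F\le K^C\,\mathbb EF$ and $1-m_i^2\ge K^{-C}$ for all $i$.*

*Proof.* Let $\mathcal S=\{x:\max_i|h_i(x)|\le\lambda\}$. If $x\in\mathcal S$ and $y\in\mathcal B_r(x)$, then $|h_i(y)|\le(1+2r)\lambda$. By (S1), a flip from $y$ changes $f$ by at most $C\lambda$. Hence $1-m_i(y)^2\ge K^{-C}$ and $p(y)\ge K^{-C}p(x)$. Each state belongs to at most $(N+1)^r$ balls, so

$$
\sum_{x\in\mathcal S}p(x)\max_{\mathcal B_r(x)}F\le K^C\,\mathbb EF .
$$

The claim follows from $p(\mathcal S)\ge1/3$. ∎

Only this weaker bound on $p(\mathcal S)$ is used, here and in Theorem 2.

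### 1.2 Proof of Theorem 2

Stars denote quantities of the true network. Define

$$
F_i=\mathbb E[\,v_i\cdot(\theta^*-\theta)\mid x_{\setminus i}],\qquad G_i=h_iD_i^*-h_i^*D_i .
$$

The function $G_i$ is a cubic polynomial in $x$, and $|G_i|\le K^C$. Also $D_i^*\ge\Lambda^{-1}$, because it is the average of two values of $L^*$.

**Step 1: every neuron makes progress.** We claim that

$$
F_i\ge K^{-C}\,(1-m_i^{*2})\,G_i^2. \tag{S2}
$$

If $D_i<1/(2\Lambda)$, then $F_i=D_i^*-D_i\ge1/(2\Lambda)$, and (S2) follows.

Otherwise, since $h_i$ and $D_i$ are affine in $\theta$,

$$
(\nabla h_i-t_i\nabla D_i)\cdot(\theta^*-\theta)=h_i^*-t_iD_i^*=D_i^*(t_i^*-t_i).
$$

Therefore

$$
F_i=D_i^*\big(\psi(t_i^*)-\psi(t_i)\big)(t_i^*-t_i).
$$

The map $t\mapsto\gamma^{-1}\operatorname{artanh}(\gamma t)$ has slope at least one. The addition formula gives $|\tanh(s+u)-\tanh s|\ge\frac12(1-\tanh^2s)\tanh|u|$, also for $u=\pm\infty$. Thus

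$$
F_i\ge\frac{1-m_i^{*2}}{3\Lambda}\,\min\{|t_i-t_i^*|,1\}^2 .
$$

Since $G_i=D_iD_i^*(t_i-t_i^*)$, the minimum is at least $K^{-C}|G_i|$. This proves (S2).

Apply Lemma B to $F=\sum_iF_i$ with $r=3$, and then Lemma A. We obtain

$$
\sum_i\|G_i\|_\infty^2\le K^C\,\mathbb E[\,v\cdot(\theta^*-\theta)]. \tag{S3}
$$

**Step 2: the $G_i$ control the parameters.** Let $U=(Q-Q^*)/L^*$, and let superscripts $\pm$ indicate $x_i=\pm1$. Direct calculation gives

$$
\tfrac12(U^+-U^-)=\frac{G_i}{L^{*+}L^{*-}} .
$$

Write $\mathbb E_0$ for the uniform average over the cube. The Poincaré inequality gives $\operatorname{Var}_0U\le\Lambda^4\sum_i\|G_i\|_\infty^2$. Moreover, $\mathbb E_0[L^*U]=\mathbb E_0[Q-Q^*]=0$. Hence

$$
\begin{aligned}
\|\theta-\theta^*\|_2^2=\mathbb E_0[L^{*2}U^2]&\le\Lambda\,\mathbb E_0[L^*U^2]\\
&\le\Lambda\,\mathbb E_0[L^*(U-\mathbb E_0U)^2]\le\Lambda^2\operatorname{Var}_0U .
\end{aligned}
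$$

Together with (S3), this proves (3).

**Step 3: iteration.** On the parameter ball, $\|v\|_2\le V$ for some $V=K^C$. Euclidean projection does not increase the distance to $\theta^*$. Thus $e_s=\mathbb E\|\theta^{(s)}-\theta^*\|_2^2$ satisfies

$$
e_s\le(1-2/s)e_{s-1}+V^2/(\mu s)^2 .
$$

Induction from $s=2$ gives $e_s\le V^2/(\mu^2s)$. ∎

## Supplementary Note 2: Rigidity across curvatures

We prove Theorem 3. Fix a small absolute constant $\omega$, then a sufficiently large integer $k=k(\Lambda)\ge2$, and set $r=2k$. By (S1) for the two networks, at every $y$ such that both $y$ and its $i$-th flip lie in the ball,

$$
|\tilde h_i(y)|\le C(|h_i(y)|+\tau^8),\qquad |h_i(y)|\le C(|\tilde h_i(y)|+\tau^8). \tag{S4}
$$

Call neuron $i$ *active* if $\max_{\mathcal B_1(x)}|h_i|>\tau$.

### 2.1 Fewer than $k$ active neurons

For inactive $i$, (S4) and Lemma A give $\|h_i\|_\infty,\|\tilde h_i\|_\infty\le CN\tau$.

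Given any state $y$, let $y'$ agree with $y$ on the active neurons and with $x$ elsewhere. Then $y'\in\mathcal B_r(x)$. Both $Q$ and $\tilde Q$ change by at most $CN^2\tau$ between $y'$ and $y$. So $\tilde L(y)\ge1/(8\Lambda)$, and both $f$ and $\tilde f$ change by at most $CN^2\tau$. This proves the theorem in this case.

From now on, assume that at least $k$ neurons are active.

### 2.2 Finding five almost uncoupled neurons

Choose a set $I$ of $k$ active neurons. For each one, choose a point of $\mathcal B_1(x)$ where $|h_i|>\tau$. Let $\mathcal C\subset\mathcal B_r(x)$ be the subcube through $x$ whose free coordinates are $I$ and those flipped in these points. It has dimension at most $2k$.

Let $\iota_i$ be the $L^2$ norm of $h_i$ under the uniform measure on $\mathcal C$. For $i\in I$, Cauchy–Schwarz and Parseval give

$$
\iota_i\ge\frac{\tau}{\sqrt{2k+1}},\qquad \sum_{j\in I}\theta_{ij}^2\le\iota_i^2 .
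$$

Parseval applied to the quadratic polynomial $\tilde L$ gives

$$
\sum_{i\in I}\|\tilde\gamma\tilde h_i\|_{L^2(\mathcal C)}^2\le2\|\tilde L\|^2_{L^2(\mathcal C)}\le32\Lambda^2 .
$$

Take $y$ uniformly in $\mathcal C$. An affine function of independent signs has fourth moment at most three times its squared second moment. By Paley–Zygmund, $|h_i(y)|\ge\iota_i/2$ with probability at least $3/16$. By Markov's inequality, the expected number of $i\in I$ with $|\tilde\gamma\tilde h_i(y)|>\omega_1$ is at most $32\Lambda^2/\omega_1^2$.

Choose $\omega_1$ small in terms of $\omega$ and $\Lambda$, then $k$ large, and use (S4). We find a state $y\in\mathcal C$ and at least $k/8$ neurons of $I$ satisfying

$$
|h_i(y)|\ge\iota_i/2,\qquad 2\Lambda|\tilde\gamma h_i(y)|\le\omega .
$$

For each such $i$, at most $16/\omega^2$ indices $j\in I$ have $2|\theta_{ij}|>\omega|h_i(y)|$. By Turán's theorem, for large $k$ we can select five of these neurons with no such pair among them.

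Let $z\in\{0,1\}^5$ indicate flips of these neurons from $y$, and write

$$
P(z)=\frac{Q-Q(y)}{L(y)}=\sum_ia_iz_i+\sum_{i<j}b_{ij}z_iz_j .
$$

Here $a_i=-2y_ih_i(y)/L(y)$ and $b_{ij}=4y_iy_j\theta_{ij}/L(y)$. Our choices give

$$
|a_i|\ge c\tau,\qquad|\tilde\gamma a_i|\le\omega,\qquad|b_{ij}|\le\omega\min\{|a_i|,|a_j|\}. \tag{S5}
$$

### 2.3 Only two curvatures are possible

We claim that

$$
|\tilde\gamma-\gamma|\le\tau\quad\text{or}\quad|\tilde\gamma-2\gamma|\le\tau. \tag{S6}
$$

Put $d_j=\tilde\gamma-j\gamma$, and suppose instead that $|d_1|,|d_2|>\tau$. Then $|\tilde\gamma|>\tau/2$.

Let $e_\gamma(s)=(e^{\gamma s}-1)/\gamma$, with $e_0(s)=s$, and let $\phi=e_{\tilde\gamma}\circ e_\gamma^{-1}$. We have $P=e_\gamma(f-f(y))$. The corresponding quadratic polynomial of the second network is $\tilde P=e_{\tilde\gamma}(\tilde f-\tilde f(y))$. Thus $|\phi(P)-\tilde P|\le C\tau^8$ on $\{0,1\}^5$. All third and fourth mixed differences of $\phi(P)$ are therefore at most $C\tau^8$ in magnitude.

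Extend $P$ multilinearly to $[0,1]^5$. A mixed difference is the integral of the corresponding mixed derivative. Differentiation gives

$$
\phi^{(m)}(s)=d_1\cdots d_{m-1}\exp\!\big(d_m\,e_\gamma^{-1}(s)\big).
$$

By (S5) and $|\gamma|\le|\tilde\gamma|$, throughout $[0,1]^5$ we have

$$
P_i:=\partial_iP=a_i(1+O(\omega)),\qquad\phi^{(m)}(P)=d_1\cdots d_{m-1}(1+O(\omega)),\quad 2\le m\le4 .
$$

The constants in $O(\omega)$ are absolute.

**Third differences.** For distinct $i,j,l$,

$$
\partial_i\partial_j\partial_l\,\phi(P)=\phi''\,(P_ib_{jl}+P_jb_{il}+P_lb_{ij})+\phi'''\,P_iP_jP_l .
$$

Put $w_{ij}=b_{ij}/(a_ia_j)$ and $w=\max|w_{ij}|$. Integrate and divide by $d_1a_ia_ja_l$. The error $C\tau^8$ becomes at most $C\tau^4\le\omega|d_2|$, so

$$
w_{ij}+w_{il}+w_{jl}+d_2=O\big(\omega(w+|d_2|)\big).
$$

These are ten equations in ten unknowns. After replacing each triple by its complement, their matrix is the adjacency matrix of the Petersen graph. Its eigenvalues are $3,1,-2$, so it is invertible. For small $\omega$, it follows that

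$$
w_{ij}=-\tfrac13d_2\,(1+O(\omega)). \tag{S7}
$$

**Fourth difference.** We have

$$
\begin{aligned}
\partial_1\partial_2\partial_3\partial_4\,\phi(P)={}&\phi''\,(b_{12}b_{34}+b_{13}b_{24}+b_{14}b_{23})\\
&+\phi'''\sum b_{ij}P_lP_m+\phi''''\,P_1P_2P_3P_4 .
\end{aligned}
$$

The sum runs over the six pairs $\{i,j\}$, with $\{l,m\}$ the complementary pair. Integrate, divide by $d_1d_2a_1a_2a_3a_4$, and insert (S7). The error is now at most $C\tau^2\le\omega|\tilde\gamma|$. Hence

$$
\tfrac13d_2-2d_2+d_3=O(\omega|\tilde\gamma|).
$$

The left side equals $(\gamma-2\tilde\gamma)/3$, whose magnitude is at least $|\tilde\gamma|/3$. For small $\omega$ this is a contradiction, which proves (S6).

### 2.4 Extension to the cube

Now normalise at the centre $x$. Set

$$
s=f-f(x),\qquad P=\frac{Q-Q(x)}{L(x)},\qquad\tilde P=\frac{\tilde Q-\tilde Q(x)}{\tilde L(x)} .
$$

Everywhere on the cube, $|s|\le K^C$ and $e^{\gamma s}\in[\Lambda^{-2},\Lambda^2]$. Choose $j\in\{1,2\}$ with $|\tilde\gamma-j\gamma|\le\tau$. Then, everywhere,

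$$
|e_{\tilde\gamma}(s)-e_{j\gamma}(s)|\le K^C\tau,\qquad e^{\tilde\gamma s}\ge c .
$$

On the ball we also have $|\tilde P-e_{\tilde\gamma}(s)|\le C\tau^8$.

Now $e_\gamma(s)=P$ and $e_{2\gamma}(s)=P+\gamma P^2/2$ are polynomials of degree at most four. Lemma A therefore gives

$$
\|\tilde P-e_{j\gamma}(s)\|_\infty\le K^C\tau. \tag{S8}
$$

Hence $|\tilde P-e_{\tilde\gamma}(s)|\le K^C\tau$ everywhere. In particular, $\tilde L/\tilde L(x)=1+\tilde\gamma\tilde P\ge c/2$. The slope of $e_{\tilde\gamma}^{-1}$ is at most $C$ on this range, so $|\tilde f-\tilde f(x)-s|\le K^C\tau$. ∎

## Supplementary Note 3: Learning with unknown curvature

### 3.1 Proof of Theorem 1

Set $\tau=\epsilon^2K^{-C_1}$ and $\zeta=\tau^{16}K^{-C_2}$, with $C_1$ and then $C_2$ sufficiently large.

**Candidates.** Take $n=\lceil K^C/(\zeta\delta)\rceil$ samples. Take a grid in $[-1,1]$ that contains $0,\pm1$ and has spacing at most $K^{-C}\delta/n$. At each grid value run the rule of Theorem 2, with $2\Lambda$ in place of $\Lambda$.

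Let $\gamma_0$ be a nearest grid value subject to $|\gamma_0|\ge|\gamma|$, and let $p_0$ be the network $(\gamma_0,\theta)$. The formula $f=\int_0^Q dq/(1+\gamma q)$ shows that

$$
|\ln(p_0/p)|\le K^C|\gamma_0-\gamma| .
$$

So $p_0$ satisfies (R1) with $2\Lambda$, and (R2) with probability $1/3$. The laws of $n$ samples from $p$ and from $p_0$ are within $\delta/4$ in total variation.

By Theorem 2 and Markov's inequality, with probability at least $1-\delta/2$ the candidate at $\gamma_0$ satisfies, on the whole cube,

$$
(4\Lambda)^{-1}\le\hat L\le4\Lambda,\qquad|\hat f-f|\le\sqrt{\zeta/N}. \tag{S9}
$$

**Selection.** For any candidate, define $\hat m_i$ by (1) if $\hat L\in[1/(4\Lambda),4\Lambda]$ at both values of $x_i$. Otherwise set $\hat m_i=2$. Since $\hat m_i$ does not depend on $x_i$, the score $\sum_i\mathbb E(x_i-\hat m_i)^2$ equals a constant common to all candidates, plus

$$
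\Delta=\sum_i\mathbb E(\hat m_i-m_i)^2 .
$$

By Hoeffding's inequality, polynomially many fresh samples estimate all scores within $\zeta$, with probability at least $1-\delta/2$. A candidate *passes* if its estimated score is within $3\zeta$ of the smallest. Return a passing candidate of largest $|\hat\gamma|$.

By (S9), the candidate at $\gamma_0$ has $\Delta\le\zeta$, so it passes. The output therefore satisfies $|\hat\gamma|\ge|\gamma|$ and $\Delta\le6\zeta$.

**Part (a).** Lemma B gives a ball $\mathcal B_r(x)$ on which $|\hat m_i-m_i|\le K^C\sqrt\zeta$ and $1-m_i^2\ge K^{-C}$ for all $i$. On this ball $\hat m_i\ne2$, so $\hat L\in[1/(4\Lambda),4\Lambda]$.

The change in $f$ under a flip is $\pm2\operatorname{artanh}m_i$, and likewise for $\hat f$. Summing along paths from $x$ gives $\operatorname{osc}(\hat f-f)\le K^C\sqrt\zeta\le\tau^8$ on the ball. Theorem 3 now gives $\operatorname{osc}(\hat f-f)\le\epsilon$ on the cube, which proves (a).

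**Part (b).** A neuron with a coupling of magnitude at least $\epsilon>\tau$ is active. Hence (S6) and (S8) apply, with the output as the second network.

If $j=2$, the coefficient of $x_1x_2x_3x_4$ in $\tilde P-P-\gamma P^2/2$ is

$$
-\gamma\,(\theta_{12}\theta_{34}+\theta_{13}\theta_{24}+\theta_{14}\theta_{23})/L(x)^2 .
$$

Then (S8) forces $|\gamma|\le K^C\tau/\epsilon$. So for either value of $j$, both $|\hat\gamma-\gamma|$ and $\|\tilde P-P\|_\infty$ are at most $K^C\tau/\epsilon$.

Finally,

$$
1/L(x)=1+\gamma\,\mathbb E_0P,\qquad Q=L(x)(P-\mathbb E_0P),
$$

and the same identities hold for the output. Thus $\|\hat\theta-\theta\|_2\le K^C\tau/\epsilon\le\epsilon$. ∎

### 3.2 Proof of the Corollary

A similar estimate for the flat SK model is used in Ref. [6]. Here constants may also depend on $\alpha$ and $\beta$.

Extend $g(q)=\gamma^{-1}\ln(1+\gamma q)$ along its tangents outside the interval where $1+\gamma q\in[\Lambda^{-1},\Lambda]$. Then $0<g'\le\Lambda$, and under (R1) we have $p\propto e^{g(Q)}$.

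Let $\nu_i\propto e^{g(Q-x_ih_i)}$, a measure on $x_{\setminus i}$. It is independent of the disorder at site $i$. Since $g$ is increasing and $\Lambda$-Lipschitz,

$$
p(|h_i|>\lambda)\le2\,\nu_i\big(e^{\Lambda|h_i|}\mathbf 1_{\{|h_i|>\lambda\}}\big).
$$

Condition on the disorder away from $i$. For each fixed $x$, the field $h_i(x)$ is then centred and sub-Gaussian. Its variance proxy is at most $\beta^2$ in the SK model. In the Hebbian model it is at most $\beta^2\|\Xi_{\setminus i}\|_{\rm op}^2/N$, where $\Xi_{\setminus i}$ is the pattern matrix with site $i$ removed.

With probability $1-o(1)$, $\|\Xi\|^2_{\rm op}\le CN$ [16], which bounds all these submatrices. When the variance proxy is bounded, the right side above has conditional expectation at most $Ce^{-c\lambda^2}$.

Take $\lambda=C\sqrt{\log N}$, sum over $i$, and apply Markov's inequality. The bound $|\theta_{ij}|\le\lambda$ also holds with probability $1-o(1)$. ∎

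## Supplementary Note 4: Learning with an unknown link

We prove Theorem 4. Constants now depend on $\lambda,\Lambda,\alpha$. Put

$$
\sigma=\sqrt{\ln N/n}+\kappa+N^{-1/2}.
$$

The estimates constructed below are bounded, so we may assume that $\sigma/\delta$ is small.

### 4.1 Algorithm

Let $z^i$ be $x$ with its $i$-th entry replaced by $1$. A matrix $W$ with rows $w_i$ defines fields $h_i=w_i\cdot z^i$. The true fields are $h_i^*=w_i^*\cdot z^i$, where $w_{ii}^*=\theta_i$ and $w_{ij}^*=\theta_{ij}$.

We use exponential weights on the vertices of an $\ell_1$ ball of radius $R$ [17]. This rule costs $O(N)$ per step and chooses $w^{(s)}$ before seeing $u_s$. For any vectors with $\|u_s\|_\infty\le2$, and every $w$ in the ball,

$$
\frac1n\sum_{s\le n}u_s\cdot(w-w^{(s)})\le2R\sqrt{2\ln(2N)/n}. \tag{S10}
$$

With $\eta=N^{-1/2}$, estimate the inverse temperature of a sample by

$$
a_W(x)=\operatorname*{argmin}_{a\in[\Lambda^{-1},\Lambda]}\Big\{\frac1N\sum_i\big[\ln\cosh(ah_i)-ax_ih_i\big]+\frac\eta2a^2\Big\}.
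$$

Bisection computes this to accuracy $N^{-2}$ in $O(N\ln N)$ operations. That error is absorbed in $\sigma$ below.

- **Stage 1.** Use $n$ samples and $R=\lambda$. Update each row with $u=(x_i-\tanh(a_Wh_i))z^i$, where $W$ is the current matrix. Keep a uniformly random iterate $W$.
- **Stage 2.** Freeze the function $a=a_W$. Restart with $n$ fresh samples and $R=2\Lambda^2\lambda$, using $u=(x_i-\tanh(ah_i))z^i$. Return the off-diagonal entries $\bar w_{ij}$, $i<j$, of the average iterate.

### 4.2 Stage 1 learns the product of temperature and field

Let $b(x)=g'(Q(x))$. Write $x^j$ for $x$ with neuron $j$ flipped, and $o_j(F)=\max_x|F(x)-F(x^j)|$. The hypotheses give

$$
o_j(b)\le C\kappa,\qquad p(x^j)\le Cp(x),\qquad \big|\mathbb E[x_i\mid x_{\setminus i}]-\tanh(bh_i^*)\big|\le C\kappa .
$$

Comparing $F$ with its average over $x_i=\pm1$, we obtain

$$
\big|\mathbb E[(x_i-\tanh(bh_i^*))F]\big|\le o_i(F)+C\kappa\|F\|_\infty. \tag{S11}
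$$

Fix $W$ with rows in the ball of radius $\lambda$, and put $a=a_W$. Define

$$
r_i=x_i-\tanh(ah_i),\qquad S=\frac1N\sum_ir_ih_i,\qquad e_i=bh_i^*-ah_i .
$$

The objective defining $a$ is $\eta$-strongly convex, with derivative $-S+\eta a$. Flipping $x_j$ changes that derivative by at most $C(1+\sum_i|w_{ij}|)/N$. Therefore

$$
\frac1N\sum_jo_j(a)\le\frac C{\eta N}=CN^{-1/2}. \tag{S12}
$$

Since $b\in[\Lambda^{-1},\Lambda]$, optimality of $a$ gives $(S-\eta a)(a-b)\ge0$. Hence $(a/b-1)S\ge-C\eta$.

Now use the identity

$$
\frac1N\sum_ir_i(h_i^*-h_i)=\frac1N\sum_i\frac{r_ie_i}{b}+\Big(\frac ab-1\Big)S .
$$

Split $r_i$ as $[x_i-\tanh(bh_i^*)]+[\tanh(bh_i^*)-\tanh(ah_i)]$. Apply (S11) to the first part with $F=e_i/b$, for which $o_i(F)\le C(\kappa+o_i(a))$. The second part, multiplied by $e_i/b$, is at least $ce_i^2$. With (S12), this gives

$$
\mathbb E\,\frac1N\sum_ir_i(h_i^*-h_i)\ge\frac cN\sum_i\mathbb Ee_i^2-C(\kappa+N^{-1/2}).
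$$

Each iterate is independent of the sample used to update it. Thus (S10) and Markov's inequality show that, with probability at least $1-\delta/2$, the selected iterate satisfies

$$
\frac1N\sum_i\mathbb Ee_i^2\le C\sigma/\delta. \tag{S13}
$$

### 4.3 One strong coupling fixes the temperature scale

For at least $\alpha N$ neurons $i$, choose $j=j(i)$ with $|\theta_{ij}|\ge\alpha$. By the width bound, each $j$ is chosen at most $\lambda/\alpha$ times. We have

$$
e_i(x)-e_i(x^j)=2x_j\big(b(x)\theta_{ij}-a(x)w_{ij}\big)+O\big(\kappa+o_j(a)\big).
$$

Square, take expectations, and use $p(x^j)\le Cp(x)$:

$$
\mathbb E(b\theta_{ij}-aw_{ij})^2\le C\big(\mathbb Ee_i^2+\kappa+o_j(a)\big).
$$

Average over the chosen neurons, using (S12) and (S13). For at least one of them, $\rho=w_{ij}/\theta_{ij}$ satisfies

$$
\mathbb E(b-\rho a)^2\le C\sigma/\delta. \tag{S14}
$$

Since $a,b\in[\Lambda^{-1},\Lambda]$ and $\sigma/\delta$ is small, $\rho\in[1/(2\Lambda^2),2\Lambda^2]$.

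### 4.4 Stage 2 recovers every coupling

Condition on Stage 1 and fix a neuron $i$. For a current field $h_i$, put $d=\rho h_i^*-h_i$, which does not depend on $x_i$. Split $x_i-\tanh(ah_i)$ into three terms:

$$
[x_i-\tanh(bh_i^*)]+[\tanh(bh_i^*)-\tanh(bh_i/\rho)]+[\tanh(bh_i/\rho)-\tanh(ah_i)].
$$

Multiply by $d$ and take expectations. The three terms contribute at least $-C\kappa$, $c\,\mathbb Ed^2$ and $-C\,\mathbb E[|b-\rho a||d|]$, respectively. By (S14) and Young's inequality,

$$
\mathbb E[(x_i-\tanh(ah_i))d]\ge\tfrac c2\,\mathbb Ed^2-C\sigma/\delta .
$$

Apply (S10) with comparator $\rho w_i^*$. By Azuma's inequality and a union bound over neurons, the average realised gain and the average conditional gain differ by at most

$$
C\sqrt{\ln(4N/\delta)/n}\le C\sigma/\delta
$$

for all $i$, with probability at least $1-\delta/2$. By convexity, the error $\bar d$ of the average iterate then satisfies $\mathbb E\bar d^{\,2}\le C\sigma/\delta$ for every neuron.

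Finally, $|\bar d(x)-\bar d(x^j)|=2|\bar w_{ij}-\rho\theta_{ij}|$ for $j\ne i$. Using $p(x^j)\le Cp(x)$ once more gives

$$
|\bar w_{ij}-\rho\theta_{ij}|^2\le C\sigma/\delta ,
$$

which is the stated bound. ∎
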